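\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Mopt}{M_{ij}^{\mathrm{opt}}}
\newcommand{\Msp}{M_{ij}^{\mathrm{sp}}}
\newcommand{\Mbar}{\overline{M}_{ij}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large\bf Limits of Bound Strengthening for Optimal Transmission Switching in Power Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with the big-$M$ constants in mixed-integer formulations of the optimal transmission switching (OTS) problem. Fattahi, Lavaei, and Atamt\"urk proved that the smallest valid constant has no constant-factor approximation unless $P=NP$, and proposed a shortest-path bound for networks whose fixed lines connect all buses. Here it is shown that, even for such networks, it is NP-hard to distinguish whether the smallest valid constant is zero or equal to the shortest-path bound. Hence, no finite ratio is achievable. It is then shown that the difficulty persists without congestion. For networks of $n$ identical lines in which every switching is feasible, approximation within $2^{n^{1-\eps}}$ is NP-hard for every $\eps>0$, even with one generator, one load, and maximum degree three. Finally, a deterministic polynomial-time method is given that achieves the ratio $2^{\eps n}$ on congestion-free networks of identical lines, for every fixed $\eps>0$. The hardness factor therefore cannot be raised to $c^n$ for any $c>1$, unless $P=NP$.
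\end{abstract}

\section{Introduction}

The flows in a transmission grid follow physical laws, so opening a line can relieve congestion elsewhere and lower the cost of dispatch. O'Neill {\it et al.}~\cite{ONeill} and Fisher {\it et al.}~\cite{Fisher} proposed to optimize the line statuses together with the generation. This is the optimal transmission switching (OTS) problem, whose uses are surveyed in~\cite{Hedman}. Under the DC approximation, its feasibility version is NP-hard on cacti~\cite{Lehmann} and on series-parallel networks with one generator and one load~\cite{Kocuk}. The largest load that can be served is also hard to approximate~\cite{Lehmann}.

Exact methods usually linearize the OTS with big-$M$ or McCormick inequalities. These require a bound on the angle difference across each open line, and smaller bounds give stronger relaxations. Bounds based on shortest and longest paths go back to Binato {\it et al.}~\cite{Binato}. Fattahi {\it et al.}~\cite[Theorem~1]{Fattahi} proved that the best bound is NP-hard to compute and to approximate within any constant factor. They also showed that the shortest-path bound is effective in practice when the fixed lines form a connected spanning subgraph. Later work obtains smaller constants from linear programs~\cite{Pineda}, from path computations~\cite{Aguilar,JE2}, and from polyhedral analysis~\cite{JE1}. To the best of our knowledge, the constant-factor result is still the strongest inapproximability theorem stated for these constants.

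Related hardness results concern big-$M$ constants in bilevel programs~\cite{Kleinert}, enclosures for general interval linear systems~\cite{Kreinovich}, and the largest effective resistance obtainable by deleting a limited number of edges~\cite{Etesami}. These results use arbitrary coefficient matrices or a deletion budget. Neither is available in the networks constructed below.

In this work, the theorem of~\cite{Fattahi} is strengthened in two ways, both within the class of networks with a fixed connected spanning subgraph. First, it is proven that the widest possible gap, zero versus the shortest-path bound, is NP-hard to decide (Theorem~\ref{thm:zero}). The proof is a short adaptation of a device of Lehmann {\it et al.}~\cite{Lehmann}, and it depends on saturated lines that make most switchings infeasible. The main part of the paper removes this dependence. For networks of $n$ identical lines in which every switching is feasible, the factor $2^{n^{1-\eps}}$ is shown to be NP-hard (Theorem~\ref{thm:hard}). This is complemented by a polynomial-time method with ratio $2^{\eps n}$ (Theorem~\ref{thm:alg}).

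\section{Problem Formulation}

The model is that of~\cite{Fattahi}. A network has a set $\mathcal B$ of $n_b$ buses and a set $\mathcal L$ of $n$ arbitrarily oriented lines. Line $(i,j)$ has susceptance $B_{ij}>0$, capacity $f^{\max}_{ij}$, flow $f_{ij}$, and status $x_{ij}$. The lines in a given set $\mathcal S\subseteq\mathcal L$ are \emph{flexible}, and may be closed ($x_{ij}=1$) or open ($x_{ij}=0$). The other lines are \emph{fixed} and have $x_{ij}=1$. A choice of statuses is called a \emph{switching}. Bus $i$ has angle $\theta_i$, demand $d_i$, and a set $\mathcal N_g(i)$ of generators with outputs $p_k$. All data are rational. The OTS minimizes the generation cost subject to
\begin{subequations}\label{ots}
\begin{align}
&x_{ij}\in\{0,1\}, && (i,j)\in\mathcal S,\\
&p_k^{\min}\le p_k\le p_k^{\max}, && \text{all } k,\label{gen}\\
&|f_{ij}|\le f_{ij}^{\max}, && (i,j)\in\mathcal L,\label{cap}\\
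&f_{ij}=B_{ij}(\theta_i-\theta_j)x_{ij}, && (i,j)\in\mathcal L,\label{ohm}\\
&q_i=\textstyle\sum_{j}f_{ij}-\sum_{j}f_{ji}, && i\in\mathcal B,\label{bal}\\
&\textstyle\sum_{(i,j)\in\mathcal S}x_{ij}\ge r,\label{card}
\end{align}
\end{subequations}
where $q_i=\sum_{k\in\mathcal N_g(i)}p_k-d_i$ is the net injection at bus $i$, and
\begin{itemize}
\item[-] \eqref{gen} and \eqref{cap} are the generator and line limits;
\item[-] \eqref{ohm} and \eqref{bal} are the DC power flow equations;
\item[-] \eqref{card} keeps at least $r$ flexible lines closed.
\end{itemize}
The cost plays no role in what follows. Let $\mathcal F_{ij}$ be the set of solutions of~\eqref{ots} with $x_{ij}=0$. It is assumed to be nonempty for the line under study. Let $\mathcal Q$ be the polytope of injection vectors $q$ that are permitted by~\eqref{gen} and sum to zero. An instance is \emph{uniform} if it has no parallel lines, $r=0$, and every susceptance and capacity equals one.

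All proofs are collected in the appendices.

\section{Linearization of OTS with a Fixed Spanning Tree}

For a flexible line, the big-$M$ method replaces~\eqref{ohm} with $|f_{ij}|\le f^{\max}_{ij}x_{ij}$ and
\[
|f_{ij}-B_{ij}(\theta_i-\theta_j)|\le M_{ij}(1-x_{ij}).
\]
The constant $M_{ij}$ is \emph{feasible} if no solution of~\eqref{ots} is lost. The smallest feasible constant is~\cite[Lemma~1]{Fattahi}
\begin{equation}\label{mopt}
\Mopt=B_{ij}\max_{\mathcal F_{ij}}|\theta_i-\theta_j|.
\end{equation}

\begin{definition}
An \emph{$\alpha$-approximation} is an algorithm that returns a number $M_{ij}$ with $\Mopt\le M_{ij}\le\alpha\Mopt$.
\end{definition}

An estimate from below within a factor $\alpha$ yields such a number after multiplication by $\alpha$, so this convention entails no loss.

Suppose that the fixed lines connect all buses, and give each fixed line $(u,v)$ the length $f^{\max}_{uv}/B_{uv}$. Let $\Msp$ be $B_{ij}$ times the resulting distance from $i$ to $j$. Then $0\le\Mopt\le\Msp$ by~\cite[Theorem~3]{Fattahi}. The question of this section is whether an efficient algorithm can be guaranteed to narrow this interval. The answer uses the following variant of the choice network in~\cite[Section~4]{Lehmann}.

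\begin{example}\label{ex:clamp}
For buses $u,v$ and $a\in[0,1]$, the \emph{clamp} $(u,v;a)$ is a path $u,l,l',v$ of three fixed lines with unit susceptance and capacity. The new buses have demands $d_l=1-a$ and $d_{l'}=1+a$, and a generator with $p^{\min}=p^{\max}=1$ is added at each of $u$ and $v$. The total demand of two units forces both end lines to carry one unit inward. The middle line then carries $a$ from $l$ to $l'$. Thus, the clamp imposes $\theta_u-\theta_v=a$ and has no net effect on the balance at $u$ or $v$.
\end{example}

\begin{theorem}\label{thm:zero}
Consider uniform instances in which the fixed lines form a spanning tree and opening all flexible lines is feasible. For a given $(i,j)\in\mathcal S$, it is NP-hard to distinguish between
\[
\Mopt=0\qquad\text{and}\qquad \Mopt=\Msp\ge n_b/2 .
\]
This remains true under either one of the following restrictions:
\begin{itemize}
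\item[-] the network is a cactus of maximum degree three;
\item[-] all numerators and denominators are written in unary.
\end{itemize}
\end{theorem}

Unless $P=NP$, Theorem~\ref{thm:zero} excludes every finite approximation ratio, however fast it grows with the input. Moreover, every polynomial-time method that always returns a feasible constant must return at least $\Msp$ on some instances with $\Mopt=0$. In this worst-case sense, the shortest-path method cannot be improved.

\section{OTS without Congestion}

The instances of Theorem~\ref{thm:zero} hide a single hard feasibility question. This section considers the opposite situation, in which feasibility is never in doubt.

\begin{definition}
An instance is \emph{congestion-free} if $r=0$, the fixed lines connect all buses, and the flows determined by~\eqref{ohm} and~\eqref{bal} satisfy~\eqref{cap} for every switching and every $q\in\mathcal Q$.
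\end{definition}

\begin{theorem}\label{thm:hard}
Consider uniform congestion-free instances with maximum degree three, one generator, and one unit load.
\begin{itemize}
\item[-] Unless $P=NP$, there is no polynomial-time $2^{n^{1-\eps}}$-approximation of $\Mopt$, for any fixed $\eps>0$.
\item[-] Under the exponential time hypothesis (ETH), there is no polynomial-time $2^{n/(\log_2 n)^{16}}$-approximation.
\end{itemize}
\end{theorem}

The proof encodes a minimum bisection problem in the gain of a two-port network, and then connects many copies in cascade so that their gains multiply. Amplifying a gap by composing an instance with itself is a standard idea; see, e.g.,~\cite{KMR}.

\begin{remark}
In the instances of Theorems~\ref{thm:zero} and~\ref{thm:hard}, the maximum in~\eqref{mopt} is attained with $\theta_i\ge\theta_j$. Both theorems therefore hold for the McCormick constant $B_{ij}\max_{\mathcal F_{ij}}(\theta_i-\theta_j)$. After reversing the line, they also hold for the magnitude of the lower constant.
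\end{remark}

Next, a method is derived that nearly matches Theorem~\ref{thm:hard}. Assume that the fixed lines connect all buses and that all susceptances are equal. Parallel lines are allowed. A common scaling of the susceptances does not change~\eqref{mopt}, so they are set to one. Write $h=(i,j)$ and $\T=\mathcal S\setminus\{h\}$. Delete the coordinate of a reference bus from all vectors, and identify each line with its incidence vector. With $L_0\succ0$ the reduced Laplacian of the fixed lines, define
\[
L(x)=L_0+\sum_{e\in\T}x_e\,ee^\top,\qquad Z_{uv}(x)=u^\top L(x)^{-1}v .
\]
When $h$ is open, $\theta_i-\theta_j=Z_{hq}(x)$. Hence, the number
\[
\Mbar=\max\{|Z_{hq}(x)| : x\in\{0,1\}^{\T},\ q\in\mathcal Q\}
\]
is at least $\Mopt$, with equality for congestion-free instances.

Fix $\eps>0$, where $1/\eps$ may be assumed to be an integer, and put $\delta=(\eps/20)^4$. For $X\subseteq\T$, let
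\[
\mu_X(u,v)=\max\{|Z_{uv}(x)| : x\in[\delta,1]^{\T},\ x_{\T\setminus X}=\mathbf 1\}.
\]
Write $\mu=\mu_{\T}$ and $\mu_X(u,*)=\max_{q\in\mathcal Q}\mu_X(u,q)$. These maxima are attained at vertices of the box (Appendix~\ref{app:lemmas}). They can thus be computed by enumerating $2^{|X|}$ points, with two linear programs per point in the case of $*$.

\begin{lemma}\label{lem:box}
It holds that $\mu(h,*)\le\Mbar\le2^{\eps n/4}\mu(h,*)$.
\end{lemma}

\begin{lemma}\label{lem:comp}
There is an integer $\gamma\ge1$, depending only on $\delta$, such that
\[
\mu(u,v)\ge n^{-\gamma}\mu(u,b)\,\mu(b,v)
\]
for all real vectors $u,v$ and every $b\in\T$.
\end{lemma}

The two maxima on the right may require conflicting values of $x$. Lemma~\ref{lem:comp} shows that they can be combined at a polynomial loss. This suggests optimizing over a small neighborhood of each line and multiplying the results along a path. Choose an integer $K\ge6$ and define $k$ so that
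\begin{equation}\label{const}
\begin{aligned}
K-5&\ge 8\eps^{-1}(2\gamma+4)\log_2(2/\delta),\\
k&=8\eps^{-1}(3\gamma+2K+3)\lceil\log_2 n\rceil .
\end{aligned}
\end{equation}
The resulting method is given in Algorithm~\ref{alg}. Instances with fewer than a constant number $n_0(\eps)$ of lines are solved by enumeration instead.

\begin{theorem}\label{thm:alg}
Fix $\eps>0$. For instances with equal susceptances whose fixed lines connect all buses, Algorithm~\ref{alg} runs in polynomial time and returns $M_{ij}$ with
\[
\Mbar\le M_{ij}\le2^{\eps n}\,\Mbar .
\]
In particular, $M_{ij}$ is always feasible, and the algorithm is a $2^{\eps n}$-approximation on congestion-free instances.
\end{theorem}

\begin{algorithm}[t]
\KwData{the network, $\mathcal Q$, and $h=(i,j)$}
\KwResult{a feasible constant $M_{ij}$}
$X_a\gets\emptyset$ for every $a\in\T\cup\{h\}$\;
\For{$a\in\T$}{
\While{$|X_a|<k$ and some $c\in\T\setminus X_a$ has $\mu_{X_a}(a,c)>n^{-K}$}{add one such $c$ to $X_a$\;}
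}
$w(a,c)\gets\mu_{X_a}(a,c)$ for $a\in\T\cup\{h\}$, $c\in\T\cup\{*\}$\;
$w(a,c)\gets\max\{w(a,c),w(c,a)\}$ for $a,c\in\T$\;
give each arc $(a,c)$ the gain $n^{-\gamma}w(a,c)$\;
$W(c)\gets$ the largest product of gains on a walk from $h$ to $c$, with $W(h)=1$\;
$M_{ij}\gets2^{\lfloor\eps n\rfloor}W(*)$\;
\caption{Bound strengthening by local enumeration}\label{alg}
\end{algorithm}

The enumerations take polynomial time because $k=O(\log n)$. Every arc that does not enter $*$ has gain at most one, by~\eqref{bound} below. The values $W(c)$ can therefore be found by Dijkstra's algorithm, applied to exact rational products, with the arcs into $*$ treated last. The degree of the running time is large, so the algorithm serves to locate the complexity threshold and is not proposed for practical use.

\section{Conclusion}

The strength of a linearized OTS model depends on bounds for the angle differences across open lines. In this paper, the known constant-factor inapproximability of the best bound is extended to every finite factor, even for identical lines and a fixed spanning tree. For congestion-free networks of identical lines, the ratio $2^{n^{1-\eps}}$ is NP-hard and the ratio $2^{\eps n}$ is achievable, for every $\eps>0$. These two results concern relative error, as the angle differences in the hard congestion-free instances are very small compared with the demand. The approximability of congestion-free networks that are planar, and upper bounds for those with widely varying susceptances, are not settled here.

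\appendices

\section{Proof of Theorem~\ref{thm:zero}}

Both reductions contain the following part. Join $i$ to $j$ by the flexible line $(i,j)$ and by a path of $\ell\ge2$ fixed lines. Add a fixed line $(j,j')$, a clamp $(j',z;1)$, and a flexible line $(j',z)$ whose status is denoted by $y$. Give $z$ a unit demand and an additional generator with range $[0,1]$.

By Example~\ref{ex:clamp}, line $(j',z)$ carries $y$. When $x_{ij}=0$, this part therefore draws exactly $y$ units from $i$, and $\theta_i-\theta_j=\ell y$. The rest of the network is attached at $i$ only, and the fixed lines will form a spanning tree. Thus $\Msp=\ell$, and $\ell$ is chosen so that $\ell\ge n_b/2$. It suffices to make the all-open switching feasible, and to make $y=1$ possible exactly for yes-instances. Both source problems below are NP-complete~\cite{GJ}.

\emph{Cacti.} Divide a Subset Sum instance by its target and discard oversized items. This gives $a_1,\dots,a_m\in(0,1]$, and the question is whether some subset sums to one. Add a fixed path $o_1,\dots,o_m,i$. For each $l$, add a clamp $(u_l,v_l;a_l)$, a flexible line $(u_l,v_l)$ with status $x_l$, a fixed line $(v_l,o_l)$, and a generator with range $[0,1]$ at $u_l$. The network is a cactus of maximum degree three.

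Line $(u_l,v_l)$ carries $a_lx_l$, so power balance requires $\sum_la_lx_l=y$. Conversely, if this equation holds, no flow exceeds one. Consistent angles then exist, because every fixed line outside the clamps is a bridge once $(i,j)$ is open. Hence the all-open switching is feasible, and $y=1$ is possible exactly when a subset sums to one.

\emph{Unary data.} Take an instance of Exact Cover by 3-Sets with $m\ge6$ elements. Create a bus for each element $e$, a bus for each set $S$, and a bus $g$ with a generator of range $[0,1]$. Add the clamps $(g,i;5/m)$, $(S,i;2/m)$, and $(e,i;1/m)$. Add the flexible lines $(g,S)$, $(e,i)$, and $(S,e)$ for $e\in S$. When closed, the lines $(g,S)$ carry $3/m$ and the others carry $1/m$. The balance equations at $S$, $e$, and $i$ become
\[
3x_{gS}=\sum_{e\in S}x_{Se},\quad \sum_{S\ni e}x_{Se}=x_{ei},\quad \sum_ex_{ei}=my .
\]
When they hold, the adjustable generator at $g$ produces $y$ and all constraints are met. The zero vector solves these equations, and the solutions with $y=1$ are the exact covers. All data are multiples of $1/m$ in $[0,2]$. \hfill$\square$

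\section{Proof of Theorem~\ref{thm:hard}}

A \emph{two-port} is a network with four terminals $s,t,s',t'$. For a given switching, let $\E(V,V')$ be the minimum of the energy $\sum B_{uv}x_{uv}(\theta_u-\theta_v)^2$ subject to $\theta_s-\theta_t=V$ and $\theta_{s'}-\theta_{t'}=V'$. This is a positive semidefinite quadratic form. Let $Y$ be its matrix, and define
\[
\tau=\E(1,-1)-\E(1,1)=-4Y_{12}.
\]
Note that $\operatorname{tr}Y=(\E(1,1)+\E(1,-1))/2$.

\begin{lemma}\label{lem:gadget}
Let $H$ be a connected simple graph with an even number $N\ge4$ of vertices. Let $\beta^*$ be the least number of edges crossing a partition of its vertices into equal halves. Put $\eta=1/(100N^3)$ and $\Lambda=\eta^{-2}$. One can build in polynomial time a simple two-port with $O(N^{11})$ lines of unit susceptance such that:
\begin{itemize}
\item[(i)] the terminals have degree one, all degrees are at most three, and the fixed lines connect $t$ to $t'$ and every bus to a terminal;
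\item[(ii)] $\operatorname{tr}Y\le N/\Lambda$ for every switching;
\item[(iii)] the maximum $\tau^*$ of $|\tau|$ over all switchings is attained with $\tau>0$, and $|\Lambda\tau^*-(N/2-\eta\beta^*)|\le\eta/10$.
\end{itemize}
\end{lemma}

\begin{proof}
Three two-ports are built in turn. The subscripts $0$ and $1$ refer to the first two.

\emph{Step 1: forcing a bisection.} Join every vertex of $H$ to each of the four terminals by a line of unit susceptance. These lines are flexible, except that the lines from one vertex $u_0$ to $t$ and $t'$ are fixed.

Minimizing over the angle of a vertex with $m$ closed lines produces a susceptance $1/m$ between each pair of its neighbors. Let $g_1,g_2,g_3,g_4$ be the resulting totals on the pairs $ss'$, $tt'$, $st'$, $ts'$, and let $\Sigma$ be their sum. They are multiples of $1/12$, and $g_2>0$ because of $u_0$. Each vertex contributes at most $1/2$ to $g_1+g_2$ and at most $1/2$ to $g_3+g_4$.

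Set $(\theta_s,\theta_t,\theta_{s'},\theta_{t'})=(1,0,c+1,c)$. Up to a term from the pairs $st$ and $s't'$, the energy $\E_0(1,1)$ equals
\[
\min_c\ (g_1+g_2)c^2+g_3(1-c)^2+g_4(1+c)^2 .
\]
The minimum is $g_3+g_4-(g_3-g_4)^2/\Sigma$, attained with $|c|\le1$. The same holds for $\E_0(1,-1)$, with the same additional term and with $(g_1,g_2)$ and $(g_3,g_4)$ exchanged. Therefore,
\[
\tau_0=4(g_1g_2-g_3g_4)/\Sigma .
\]
It follows that $-\tau_0\le(g_3+g_4)^2/\Sigma<N/2$ and $\tau_0\le(g_1+g_2)^2/\Sigma\le N/2$. Moreover, $\tau_0=N/2$ exactly when $g_1=g_2=N/4$ and $g_3=g_4=0$. This means that half of the vertices are joined to just $s,s'$, and the other half to just $t,t'$. Call such a switching \emph{bisecting}. Every bisection of $H$ arises in this way, with $u_0$ on the side of $t$. Since $\tau_0$ is an integer divided by the integer $36\Sigma\le36N$, all other switchings have
\begin{equation}\label{gap0}
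|\tau_0|\le N/2-1/(36N).
\end{equation}

\emph{Step 2: counting the crossing edges.} Add the edges of $H$ as fixed lines of susceptance $\eta$. The minimizers in Step~1 can be taken with all angles in an interval of length two. Hence
\[
0\le\E_1(1,\pm1)-\E_0(1,\pm1)\le2\eta N^2=1/(50N).
\]
By~\eqref{gap0}, a switching that is not bisecting has $|\tau_1|\le N/2-1/(200N)$.

Consider a bisecting switching with $\beta\le N^2/4$ crossing edges. Placing the terminals at $\pm1/2$ and the vertices at zero shows that $\E_1(1,-1)=\E_0(1,-1)=N/2$. Placing the two sides at one and zero shows that $\E_1(1,1)\le\eta\beta$.

For a lower bound on $\E_1(1,1)$, put $\bar s=(\theta_s+\theta_{s'})/2$ and $\bar t=(\theta_t+\theta_{t'})/2$, so that $\bar s-\bar t=1$. The two terminal lines of a vertex $u$ on the side of $s$ have energy at least $2(\bar s-\theta_u)^2$, and similarly on the other side. Each vertex meets at most $N/2$ crossing edges. The total energy is thus at least the sum, over the crossing edges $uv$, of
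\[
\tfrac4N(\bar s-\theta_u)^2+\eta(\theta_u-\theta_v)^2+\tfrac4N(\theta_v-\bar t)^2 .
\]
By the Cauchy--Schwarz inequality, each term is at least $(1/\eta+N/2)^{-1}\ge\eta-\eta^2N/2$. So $\E_1(1,1)\ge\eta\beta-\eta/800$, and
\begin{equation}\label{gap1}
0\le\tau_1-(N/2-\eta\beta)\le\eta/800 .
\end{equation}
In particular, bisecting switchings have $\tau_1\ge N/2-1/(400N)$.

\emph{Step 3: unit lines and degree three.} Replace each bus of degree $m\le2N$ by a path of $m$ fixed unit lines. One end of the path is its \emph{head}, and each of the other $m$ buses receives one of the incident lines. The heads of the old terminals are the new terminals. Replace each old line of susceptance $B\in\{1,\eta\}$ by a path of $\Lambda/B$ unit lines. Exactly one of these is flexible if the old line was flexible, and none otherwise. This gives (i) and the size bound. We claim that
\begin{equation}\label{real}
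\E_1/(\Lambda+8N^2)\le\E\le\E_1/\Lambda .
\end{equation}

For the upper bound, extend the old angles linearly along the closed line paths, and by constants elsewhere. For the lower bound, take any angles in the new network. A closed old line $uv$ corresponds to a route between two heads, with $\Lambda/B$ private lines and at most $4N$ shared lines. Each shared line lies on at most $2N$ routes. Charge to the route the energy of its private lines and $1/(2N)$ of the energy of its shared lines. By the Cauchy--Schwarz inequality, the charge is at least
\[
\frac{(\theta_u-\theta_v)^2}{\Lambda/B+8N^2}\ge\frac{B(\theta_u-\theta_v)^2}{\Lambda+8N^2},
\]
where $\theta_u,\theta_v$ are the angles of the heads. Summing proves~\eqref{real}.

For every switching, $\E_1(1,\pm1)\le N$, as seen by placing the terminals at $\pm1/2$ and the vertices at zero. Thus~\eqref{real} gives (ii), and also $|\Lambda\tau-\tau_1|\le8N^3/\Lambda=0.08\eta$. Since $0.16\eta<1/(400N)$, the maximum of $|\tau|$ is attained at a bisecting switching. Now (iii) follows from~\eqref{gap1}.
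\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Unweighted Max-Cut is NP-hard~\cite{GJS}. Under ETH, it cannot be solved in time $2^{o(N)}$ on graphs with $N/2$ vertices, by the sparsification lemma~\cite{IPZ} and the standard linear-size reductions. Following~\cite{GJS}, add $N/2$ isolated vertices to such a graph and take the complement. The resulting graph $H$ is connected, and $\beta^*$ equals $N^2/4$ minus the size of the maximum cut. It is therefore enough to decide whether $\beta^*\le\beta_0$, for a given integer $0\le\beta_0\le N^2/4$.

Take pairs of buses $(s_l,t_l)$ for $l=0,\dots,m$, and join the two buses of each pair by a path of two fixed lines. For $l=1,\dots,m$, insert a copy of the two-port of Lemma~\ref{lem:gadget} with terminals $s_{l-1},t_{l-1},s_l,t_l$. Add the flexible line $(i,j)=(s_m,t_m)$. Place a generator with range $[0,1]$ at $s_0$ and a unit load at $t_0$. Set $r=0$ and all susceptances and capacities to one.

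By (i), the maximum degree is three and the fixed lines connect all buses. A DC flow is acyclic, since it runs from higher to lower angles. It therefore decomposes into paths from $s_0$ to $t_0$ of total value one, and no line carries more than one unit. The instance is thus uniform and congestion-free. Its size satisfies $m\le n\le CmN^{11}$ for an absolute constant $C$.

Fix a switching with $x_{ij}=0$, and let $V_l=\theta_{s_l}-\theta_{t_l}$. The DC angles minimize the energy minus $2V_0$. Given $V_0,\dots,V_m$, the minimizers of consecutive copies can be shifted to agree on their common pair. The least energy is therefore
\[
\tfrac12\sum_{l=0}^mV_l^2+\sum_{l=1}^m\E^{(l)}(V_{l-1},V_l)=V^\top(\tfrac12I+A)V .
\]
Here $A\succeq0$ is tridiagonal with off-diagonal entries $-\tau^{(l)}/4$, and $\operatorname{tr}A\le mN/\Lambda$ by (ii). Hence $(\frac12I+A)V=(1,0,\dots,0)^\top$, and Cramer's rule gives
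\[
\theta_i-\theta_j=V_m=\frac{2}{\det(I+2A)}\prod_{l=1}^m\frac{\tau^{(l)}}2 .
\]
The determinant lies in $[1,e^{2mN/\Lambda}]$, and the copies are switched independently. Consequently, $\rho=2\Lambda(\Mopt/2)^{1/m}$ satisfies $e^{-2N/\Lambda}\Lambda\tau^*\le\rho\le\Lambda\tau^*\le N$. As $2N^2/\Lambda\le\eta/10$, property (iii) yields
\[
|\rho-(N/2-\eta\beta^*)|\le\eta/4 .
\]
Also, changing the switching of one copy changes the determinant by a factor of at most $e^{2N/\Lambda}$. Making a copy bisecting, if it is not already so, increases its $|\tau|$ by a larger factor. So all copies are bisecting at the optimum, where $V_m>0$.

Put $\rho_0=N/2-\eta\beta_0-3\eta/4\in(0,N/2)$. If $\beta^*>\beta_0$, then $\rho\le\rho_0$. Otherwise, $\rho\ge\rho_0+\eta/2$. The corresponding thresholds for $\Mopt$ are computable, and their ratio is at least
\[
(1+\eta/N)^m\ge2^{m\eta/N}\ge2^{n/(100CN^{15})}.
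\]
For $m=N^{\lceil16/\eps\rceil}$, the reduction is polynomial and this ratio exceeds $2^{n^{1-\eps}}$ for large $N$. For $m=2^{\lceil N^{0.95}\rceil}$, one has $n=2^{o(N)}$ and $(\log_2n)^{16}\ge N^{15.2}$, so the ratio exceeds $2^{n/(\log_2n)^{16}}$ for large $N$. This proves both claims.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:box} and~\ref{lem:comp}}\label{app:lemmas}

Three standard facts are used. First, for complex $x$ with $\operatorname{Re}x\ge0$, the matrix $L(x)$ is invertible and
\begin{equation}\label{bound}
|Z_{ab}(x)|\le n\qquad\text{for all lines }a,b .
\end{equation}
Indeed, the Hermitian part of $L_0^{-1/2}L(x)L_0^{-1/2}$ is at least $I$, so its inverse has norm at most one. Also, $a^\top L_0^{-1}a$ is an effective resistance in the fixed network and is at most $n$.

Second, $Z_{uv}=Z_{vu}$, and the resolvent identity reads
\begin{equation}\label{res}
Z_{uv}(x)=Z_{uv}(x')+\sum_{e\in\T}(x'_e-x_e)Z_{ue}(x')Z_{ev}(x).
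\end{equation}

Third, $Z_{uv}=P_{uv}/D$, where $D(x)=\det L(x)$ and $P_{uv}(x)=\det(L(x)+vu^\top)-D(x)$. Both polynomials are affine in each $x_e$. On the nonnegative orthant, $Z_{uv}$ is therefore monotone in each coordinate, and $|Z_{uv}|$ attains its maximum over a box at a vertex. By the matrix-tree theorem, $D(x)$ is the weighted number of spanning trees of the network without $h$.

\begin{proof}[Proof of Lemma~\ref{lem:box}]
The first inequality follows from the vertex property of $[0,1]^{\T}$. For the second, put $\sigma=\eps/20$, so that $\delta=\sigma^4$. Let $x$ and $q$ attain $\Mbar$, and let $O=\{e:x_e=0\}$. Every affine function $\psi$ satisfies
\[
\psi(0)=\frac{\psi(\sigma^4)-\sigma^2\psi(\sigma^2)}{1-\sigma^2}.
\]
Apply this to the coordinates in $O$, one at a time. The result is a point $x'$, with entries in $\{\sigma^4,\sigma^2\}$ on $O$ and equal to one elsewhere, such that
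\[
|P_{hq}(x)|\le\Big(\frac{1+\sigma^2}{1-\sigma^2}\Big)^n|P_{hq}(x')| .
\]

Let $t_m$ count the spanning trees that avoid $h$ and have exactly $m$ lines in $O$. These $m$ lines can be exchanged for $m$ fixed lines to give a tree counted by $t_0=D(x)$. The old tree is determined by the new one and the two exchanged sets. Hence $t_m\le\binom nm^2t_0$, and
\[
D(x')\le\sum_m\sigma^{2m}\binom nm^2D(x)\le(1+\sigma)^{2n}D(x).
\]
Since $(1+\sigma)^2(1+\sigma^2)/(1-\sigma^2)\le2^{5\sigma}$, it follows that $\Mbar\le2^{5\sigma n}|Z_{hq}(x')|\le2^{\eps n/4}\mu(h,*)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
It suffices to treat a line $b$ that maximizes $\mu(u,b)\mu(b,v)$, and to assume that the product is positive. Scale $u$ and $v$ so that both factors equal one. Let $x^0$ and $x^1$ attain them, and put $\alpha^0_e=Z_{ue}(x^0)$ and $\alpha^1_e=Z_{ve}(x^1)$. Then $|\alpha^0_b|=|\alpha^1_b|=1$, and the choice of $b$ gives $|\alpha^0_e\alpha^1_e|\le1$ for all $e\in\T$. The sets $A_l=\{e:|\alpha^l_e|>2n^2\}$, $l=0,1$, are therefore disjoint. Define
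\[
x_e(t)=\begin{cases}x^0_e,&e\in A_0,\\ x^1_e,&e\in A_1,\\ (1-t)x^0_e+tx^1_e,&\text{otherwise.}\end{cases}
\]
On the complex disc $\Omega=\{|t-\frac12|<\frac12+\delta\}$, one has $\operatorname{Re}x(t)\ge0$ and $|x_e(t)-x^l_e|\le2$. So $F_0(t)=Z_{ub}(x(t))$ and $F_1(t)=Z_{vb}(x(t))$ are holomorphic on $\Omega$. By~\eqref{res},
\[
F_l(t)=\alpha^l_b+\sum_{e\notin A_l}(x^l_e-x_e(t))\,\alpha^l_e\,Z_{eb}(x(t)).
\]
Thus $|F_l|\le5n^4$ by~\eqref{bound}. At $t=l$, only the lines of $A_{1-l}$ contribute. They have $|\alpha^l_e|<1/(2n^2)$ and $|x^0_e-x^1_e|\le1$, so $|F_l(l)|\ge1/2$.

We now find a real $t$ at which both functions are large. Put $\phi_l=F_l/(5n^4)$ and $\xi=1/(10n^4)$. Let $\Gamma$ be the circle with center $\frac12$ and radius $(1+\delta)/2$. Its Poisson kernel at the points $0$ and $1$, relative to normalized arc length, is at least $\delta/(2+\delta)\ge\delta/3$. The function $\log|\phi_l|$ is subharmonic and nonpositive, and it is at least $\log\xi$ at $t=l$. Its mean on $\Gamma$ is therefore at least $(3/\delta)\log\xi$. Hence $|\phi_0\phi_1|\ge\xi^{6/\delta}$ at some point of $\Gamma$.

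Let $\omega>0$ be the minimum over $\Gamma$ of the harmonic measure of $[0,1]$ in $\Omega\setminus[0,1]$. It depends only on $\delta$. By the two-constants theorem~\cite{Ransford}, a holomorphic function $\phi$ with $|\phi|\le1$ on $\Omega$ satisfies $|\phi|\le(\max_{[0,1]}|\phi|)^{\omega}$ on $\Gamma$. Applied to $\phi_0\phi_1$, this gives $t\in[0,1]$ such that $x=x(t)\in[\delta,1]^{\T}$ satisfies
\[
|Z_{ub}(x)Z_{bv}(x)|\ge\xi^{6/(\delta\omega)}.
\]

Finally, obtain $x'$ by moving $x_b$ to the farther end of $[\delta,1]$. The change $\lambda=x'_b-x_b$ has $1/4\le|\lambda|\le1$. By~\eqref{res},
\begin{align*}
Z_{uv}(x)-Z_{uv}(x')&=\lambda Z_{ub}(x')Z_{bv}(x),\\
Z_{ub}(x)&=Z_{ub}(x')\,(1+\lambda Z_{bb}(x)).
\end{align*}
Therefore $\mu(u,v)\ge\xi^{6/(\delta\omega)}/(8(n+1))$. Since $n\ge2$, this is at least $n^{-\gamma}$ for an integer $\gamma$ that depends only on $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}

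The running time was discussed after the theorem. Since $w\le\mu$, repeated use of Lemma~\ref{lem:comp} gives
\begin{equation}\label{Wlow}
W(c)\le\mu(h,c),\qquad c\in\T\cup\{*\}.
\end{equation}
Together with Lemma~\ref{lem:box}, this yields $M_{ij}\le2^{\eps n}\Mbar$. It remains to prove that
\begin{equation}\label{goal}
\mu(h,*)\le2^{\eps n/4}n^{O(1)}W(*),
\end{equation}
where the implied constant depends only on $\eps$. Indeed, Lemma~\ref{lem:box} then gives $\Mbar\le2^{\eps n/2}n^{O(1)}W(*)\le M_{ij}$ for $n\ge n_0(\eps)$.

Assume $\mu(h,*)>0$, and let $x$ and $q$ attain it. Put $y_a=|Z_{aq}(x)|$ for $a\in\T\cup\{h\}$. Also put $y_*=1$ and $Z_{a*}=Z_{aq}$. For $X\subseteq\T$, let $x^X$ agree with $x$ on $X$ and equal one elsewhere. By~\eqref{res},
\[
Z_{aq}(x)=Z_{aq}(x^X)+\sum_{c\in\T\setminus X}(1-x_c)Z_{ac}(x^X)Z_{cq}(x).
\]
The right side has at most $n$ terms. Hence, for all $a$ and $X$, there is $c\in(\T\setminus X)\cup\{*\}$ with
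\begin{equation}\label{exit}
y_a\le n\,|Z_{ac}(x^X)|\,y_c .
\end{equation}
Iterating an inequality of this type is a familiar technique in statistical mechanics~\cite{Simon}. The task here is to keep the number of iterations small.

Call $a\in\T$ \emph{crowded} if $|X_a|=k$. Since $\mu_X$ increases with $X$, every arc has $w(a,c)\ge|Z_{ac}(\mathbf 1)|$, and $w(a,c)=w(c,a)>n^{-K}$ for $c\in X_a$. We grow a set $R\subseteq\T\cup\{h\}$ in rounds, starting from $R=\{h\}$, and track
\[
\bar y=\max_{a\in R}y_a,\qquad \Phi=\bar y\,\min_{a\in R}W(a).
\]
Initially, $\Phi=y_h=\mu(h,*)$. The value $\bar y$ never decreases.

In each round, apply~\eqref{exit} with $X=R\setminus\{h\}$ to a line $a\in R$ that attains $\bar y$. This gives some $c\notin R$. By~\eqref{res} with $x'=\mathbf 1$ and by~\eqref{bound},
\[
|Z_{ac}(x^X)|\le(1+n|X|)\max_{e\in R}|Z_{ec}(\mathbf 1)| .
\]
Hence $\bar y\le n^3w(e,c)y_c$ for some $e\in R$. It follows that
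\begin{equation}\label{step}
W(c)y_c\ge n^{-\gamma-3}\Phi,
\end{equation}
and that $y_c\ge n^{-4}\bar y$ if $c\ne*$. If $c=*$, stop. Otherwise, there are two cases.

\emph{Case 1: $c$ is crowded.} Add to $R$ every crowded line $a$ with $X_a\cap X_c\ne\emptyset$, including $c$ itself. A walk through a common element shows that $W(a)\ge n^{-2\gamma-2K}W(c)$. The new $\bar y$ is at least $y_c$. By~\eqref{step}, $\Phi$ decreases by a factor of at most $n^{3\gamma+2K+3}$. Since $c\notin R$ at the start of each round, the sets $X_c$ from different rounds of this case are disjoint. There are thus at most $n/k$ such rounds. By~\eqref{const}, their total loss is at most $2^{\eps n/8}$.

\emph{Case 2: $c$ is not crowded.} Apply~\eqref{exit} to $c$ and $X_c$. This gives $c'\notin X_c$ with $y_c\le n\mu_{X_c}(c,c')y_{c'}$, so that
\[
W(c')y_{c'}\ge n^{-2\gamma-4}\Phi .
\]
If $c'=*$, stop. Otherwise, the stopping rule for $X_c$ gives $\mu_{X_c}(c,c')\le n^{-K}$, and hence $y_{c'}\ge n^{K-5}\bar y$. Add $c'$ to $R$. Then $\bar y$ grows by a factor of at least $n^{K-5}$, while $\Phi$ decreases by a factor of at most $n^{2\gamma+4}$.

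To count the rounds of Case~2, note that $\Phi$ stays positive. By~\eqref{Wlow}, every $a\in R\setminus\{h\}$ has $\mu(h,a)>0$. The polynomial $P_{ha}$ has integer coefficients and $1/\delta$ is an integer. At a vertex of $[\delta,1]^{\T}$, its value is therefore an integer multiple of $\delta^n$, while $D\le2^n$. Hence $\mu(h,a)\ge(\delta/2)^n$. Lemma~\ref{lem:comp} now gives
\[
y_h\ge\mu(h,q)\ge n^{-\gamma}(\delta/2)^ny_a .
\]
So $\bar y\le n^{\gamma}(2/\delta)^ny_h$ throughout. The number $\nu$ of nonterminal rounds of Case~2 therefore satisfies $n^{(K-5)\nu}\le n^{\gamma}(2/\delta)^n$. By~\eqref{const}, their total loss $n^{(2\gamma+4)\nu}$ is at most $2^{\eps n/8}n^{O(1)}$.

Every nonterminal round enlarges $R$, so the process stops. At that point, $W(*)\ge n^{-2\gamma-4}\Phi$ because $y_*=1$. Multiplying the losses proves~\eqref{goal}. \hfill$\square$

\end{document}
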